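# A short proof of the $O((1+\kappa)\sqrt n\,L)$ iteration bound for sufficient horizontal LCP in the Ai–Zhang neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potra proved that a large update path following method, started in the wide neighborhood of Ai and Zhang, solves a sufficient horizontal linear complementarity problem (HLCP) in $O((1+\kappa)\sqrt n\,L)$ iterations without knowing the handicap $\kappa$. We derive this theorem from two short lemmas. The algorithm and the parameter range $0<\alpha<1$, $0<\gamma\le 1/2$ are unchanged, and the constant is better. The proof measures the new iterate against the old target, which makes a lower bound on the new duality gap unnecessary. For $n\ge2$ we also recover the complexity bounds for Potra's other three algorithms, and the local convergence orders of his two corrector-predictor methods. Analyticity of the central path is not used.

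**Key words.** linear complementarity, sufficient matrix, interior point, wide neighborhood, corrector-predictor

**AMS subject classifications.** 90C51, 90C33

## 1. Introduction

Sufficient matrices go back to Cottle, Pang, and Venkateswaran [3]. By a theorem of Väliaho [18], recently reproved in [5], they are exactly the matrices that lie in one of the classes $P_*(\kappa)$ of Kojima, Megiddo, Noma, and Yoshise [9]. The monograph [9] gives an interior point method that needs $O((1+\kappa)\sqrt n\,L)$ iterations on such problems. Here $n$ is the dimension and $L$ is the logarithm of the factor by which the duality gap is to be reduced.

This bound is harder to reach in a wide neighborhood of the central path. Liu and Potra [10] reached it with directions of high order. For monotone problems, Ai and Zhang [1] found that first order directions suffice if the Newton direction is split into two parts with separate steplengths. Potra [14] extended their method to sufficient HLCP, with an algorithm that does not use $\kappa$. E.-Nagy and Varga [4] later studied an algorithm of Ai–Zhang type with algebraically transformed directions.

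Recently Ma, Végh, and Vladu [11, Theorem 4.2] gave a simple proof of the same bound for a short step method. That theorem concerns an $l_2$ neighborhood of radius $\Theta(1/(1+\kappa))$ and does not cover the algorithms of [14]. They also obtain an algorithm that reduces the gap by a constant factor in $O(n^{9/8}\sqrt{1+\kappa})$ iterations, which is better for large $\kappa$.

Our purpose is a simpler proof of the main complexity theorem of [14], namely Theorem 3.9 with Corollary 3.10 there. The work in that theorem lies in showing that a step stays in the neighborhood. The proximity measure is a quotient whose numerator and denominator both involve the new duality gap, and [14] estimates the two separately. We use instead that the quotient can only decrease when its target value is lowered. For a step that does not increase the gap, it is therefore enough to test the new point against the *old* target, and this takes one triangle inequality.

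The complete proof consists of Lemma 2.1, Lemma 3.1, and Theorem 3.2. It dispenses with the following parts of [14]:

- the lower bound (3.19) on the new gap;
- the estimate with a moving target (Lemma 3.7);
- the comparison of these two bounds, with its auxiliary maximization (Corollary 3.8);
- the imported $l_2$ estimate for the product of the directions (in Lemma 3.4);
- the continuity argument for positivity (Proposition 3.1).

Two ingredients are retained and proved again here. One is the standard pair of $l_1$ inequalities in Lemma 2.1 (see [6, 9, 12]). The other is the upper bound on the gap in Lemma 3.1(a), which comes from [1, 14]. Those two papers already exploit the decrease of the gap when estimating the linear part of the numerator. Our contribution is to apply it to the whole quotient.

The rest of the paper shows that the remaining complexity and convergence theorems of [14] follow from the same lemmas by short additional arguments, with constants at least as good. For local convergence, [14] relies on analyticity results from [15, 17]. We use only linear algebra and Hoffman's error bound. All four algorithms are Potra's.

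**Conventions.** Products, quotients, roots, and inequalities of vectors are componentwise, and $e$ is the vector of ones. We write $y^+=\max\{y,0\}$ and $y^-=\min\{y,0\}$. For $z=[x;s]\in\mathbb R^{2n}$ we put $\mu=\mu(z)=x^Ts/n$, and $\mu_k=\mu(z^k)$. Throughout,
$$0<\alpha<1,\qquad 0<\gamma\le\tfrac12,\qquad K=1+4\kappa,\qquad \beta=\sqrt{\alpha(1-\alpha)\gamma}\le 1/\sqrt8 .$$
Constants in complexity bounds depend on the parameters of the algorithms. As in the proofs of [14], we assume $n\ge2$, although section 3.1 does not need this.

## 2. The $P_*(\kappa)$ HLCP and the wide neighborhood

Let $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, and put
$$\mathcal F=\{[x;s]\ge0: Qx+Rs=b\},\qquad \Phi=\{[u;v]:Qu+Rv=0\}.$$
The HLCP asks for a point of $\mathcal F^*=\{z\in\mathcal F:xs=0\}$. It is a $P_*(\kappa)$ problem, with $\kappa\ge0$, if every $[u;v]\in\Phi$ satisfies
$$\|(uv)^-\|_1\le K\|(uv)^+\|_1,\quad\text{or equivalently}\quad -u^Tv\le4\kappa\|(uv)^+\|_1. \tag{2.1}$$
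As in [14], the problem is called *sufficient* if (2.1) holds for some $\kappa$; see [2, 18] for the agreement with the original definition. The least such $\kappa$ is the *handicap*. We assume (2.1) from now on.

Let $\mathcal F^0=\{z\in\mathcal F:z>0\}$. The neighborhood of Ai and Zhang, denoted by $\widetilde{\mathcal N}^-_{2,\gamma}(\alpha)$ in [14], is
$$\mathcal N(\alpha)=\{z\in\mathcal F^0:\delta(xs,\gamma\mu)\le\alpha\},\qquad \delta(y,\tau)=\|(e-y/\tau)^+\|_2 .$$
We call $\tau>0$ the *target*. If $\delta(y,\tau)\le\alpha$, then $y\ge(1-\alpha)\tau e>0$. For $y>0$, every component of $e-y/\tau$ increases with $\tau$, so
$$\delta(y,\tau')\le\delta(y,\tau)\qquad\text{for }0<\tau'\le\tau. \tag{2.2}$$
The set $\mathcal N(\alpha)\cup\mathcal F^*=\{z\in\mathcal F:\|(\gamma\mu e-xs)^+\|_2\le\alpha\gamma\mu\}$ is closed.

**Lemma 2.1.** *Let $z\in\mathcal F^0$, $a\in\mathbb R^n$, and $\tilde a=a/\sqrt{xs}$. There is a unique $W(a)=[u;v]\in\Phi$ with $su+xv=a$, and*
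$$\|(uv)^+\|_1\le\tfrac14\|\tilde a\|_2^2,\qquad \|(uv)^-\|_1\le\tfrac K4\|\tilde a\|_2^2 .$$
*If $a\ge-xs$ and $(x+u)(s+v)>0$, then $z+W(a)\in\mathcal F^0$.*

*Proof.* Any solution satisfies $4(su)(xv)\le(su+xv)^2=a^2$. This gives the first bound, and (2.1) gives the second. For $a=0$ the vectors $su$ and $xv$ therefore have zero sum and zero product, so $u=v=0$. Hence the square linear system defining $W(a)$ is nonsingular. In the last assertion, $s(x+u)$ and $x(s+v)$ have a positive product and the positive sum $2xs+a$, so both are positive. ∎

## 3. The large update path following algorithm

For $z\in\mathcal N(\alpha)$ and $\theta=(\theta_1,\theta_2)\in[0,1]^2$ define
$$p=(xs-\gamma\mu e)^+,\qquad q=(\gamma\mu e-xs)^+,\qquad a=\theta_2q-\theta_1p,$$
$$z(\theta)=[x(\theta);s(\theta)]=z+W(a),\qquad \mu(\theta)=\mu(z(\theta)).$$
With $W(a)=[u;v]$ we have
$$x(\theta)s(\theta)=xs+a+uv,\qquad xs+a\ge xs-p>0. \tag{3.1}$$

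**Algorithm 1.** Start from $z^0\in\mathcal N(\alpha)$. At $z=z^k$, minimize $\mu(\theta)$ over
$$\mathcal A=\{\theta\in[0,1]^2:z(\theta)\in\mathcal N(\alpha)\},$$
and let $z^{k+1}=z(\theta)$ for a minimizer $\theta$.

The minimum exists. Indeed, $z(\theta)\in\mathcal F^*$ would force $uv<0$ by (3.1), contrary to (2.1). So $\mathcal A$ is compact, and it contains $0$. By Lemma 2.1, the constraint $z(\theta)\in\mathcal N(\alpha)$ can also be written as $\mu(\theta)>0$ and $\delta(x(\theta)s(\theta),\gamma\mu(\theta))\le\alpha$, which is the form used in [14, (3.8)].

### 3.1. Polynomiality of the large update algorithm

**Lemma 3.1.** *Let $z\in\mathcal N(\alpha)$, $\theta\in[0,1]^2$, and*
$$E=\frac14\Big(n\theta_1^2+\frac{\alpha^2\gamma}{1-\alpha}\,\theta_2^2\Big).$$

(a) *We have $\displaystyle \frac{\mu(\theta)}{\mu}\le1-(1-\gamma)\theta_1+\frac{\alpha\gamma}{\sqrt n}(\theta_2-\theta_1)^++\frac En$.*

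(b) *If $\mu(\theta)\le\mu$ and $KE\le\alpha\gamma(\theta_2-\sigma)$ for some $\sigma\ge0$, then $z(\theta)\in\mathcal N((1-\sigma)\alpha)$.*

*Proof.* We have $pq=0$, $0\le p\le xs$, $\|q\|_2\le\alpha\gamma\mu$, and $xs\ge(1-\alpha)\gamma\mu e$. Hence $\frac14\|\tilde a\|_2^2\le E\mu$, and Lemma 2.1 gives
$$u^Tv\le E\mu,\qquad \|(uv)^-\|_2\le\|(uv)^-\|_1\le KE\mu .$$

For (a), average the components of the identity in (3.1). Use $a=-\theta_1(xs-\gamma\mu e)+(\theta_2-\theta_1)q$ and $0\le e^Tq\le\sqrt n\,\alpha\gamma\mu$.

For (b), compare the new products with the old target:
$$\gamma\mu e-x(\theta)s(\theta)=(1-\theta_2)q-(1-\theta_1)p-uv\le(1-\theta_2)q-(uv)^- .$$
The triangle inequality gives
$$\delta(x(\theta)s(\theta),\gamma\mu)\le(1-\theta_2)\alpha+KE/\gamma\le(1-\sigma)\alpha .$$
In particular $x(\theta)s(\theta)>0$, so $z(\theta)\in\mathcal F^0$ by Lemma 2.1. By (2.2), the bound persists when the target is lowered to $\gamma\mu(\theta)$. ∎

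**Theorem 3.2.** *For a sufficient HLCP with handicap $\kappa$, Algorithm 1 is well defined, its iterates lie in $\mathcal N(\alpha)$, and*
$$\mu_{k+1}\le\Big(1-\frac{\sqrt{\alpha(1-\alpha)\gamma}}{7(1+4\kappa)\sqrt n}\Big)\mu_k,\qquad k=0,1,\dots$$

*Proof.* Take $\theta_1=\sqrt3\,\beta/(K\sqrt n)$ and $\theta_2=(1-\alpha)/K$. Both lie in $[0,1]$, and
$$KE=\frac{(3+\alpha)\beta^2}{4K}\le\frac{\beta^2}K=\alpha\gamma\theta_2 .$$
By Lemma 3.1(a) and $\beta\le1/\sqrt8$,
$$1-\frac{\mu(\theta)}\mu\ge\frac{\beta}{K\sqrt n}\Big(\frac{\sqrt3}2-2\beta\Big)\ge\frac\beta{7K\sqrt n}.$$
Lemma 3.1(b) with $\sigma=0$ now shows that $\theta\in\mathcal A$. Hence $\mu_{k+1}\le\mu(\theta)$. ∎

**Corollary 3.3.** *For $0<\varepsilon<\mu_0$ and $L=\log(\mu_0/\varepsilon)$, Algorithm 1 reaches $\mu_k\le\varepsilon$ within $\lceil7K\sqrt n\,L/\beta\rceil$ iterations. Its iteration complexity is thus $O((1+\kappa)\sqrt n\,L)$.*

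The relative decrease guaranteed by [14, Theorem 3.9] is $\beta^2(1-\gamma)^2/(5(1+4\sqrt2\kappa)\sqrt n)$. This is less than half of $\beta/(7K\sqrt n)$, so that theorem and its corollary are now proved in full.

### 3.2. The simplified large update algorithm

Fix $\rho_1,\rho_2\in(0,1)$ and put
$$\omega=\frac{\sqrt2\,\alpha\gamma}{(1-\gamma)\sqrt n}\le1,\qquad T(\tau_2)=\Big\{\theta:\frac{\omega\theta_2}{\sqrt2}\le\theta_1\le\omega\theta_2,\ 0\le\theta_2\le\tau_2\Big\}.$$
To *try* a polygon means to minimize the quadratic function $\mu(\theta)$ over it and to accept the minimizer if it lies in $\mathcal A$. Once $W(p)$ and $W(q)$ are known, this costs $O(n)$ operations.

**Algorithm 2.** Proceed as in Algorithm 1, but use the first $\theta$ accepted in the following search. For $\tau_2=1,\rho_2,\rho_2^2,\dots$:

1. Try $[0,\tau_1]\times[0,\tau_2]$ for $\tau_1=\tau_2,\rho_1\tau_2,\rho_1^2\tau_2,\dots$, up to and including the first $\tau_1\le\omega\tau_2$.
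2. Try $T(\tau_2)$.

**Theorem 3.4** (cf. [14, Theorem 3.13]). *For a sufficient HLCP with handicap $\kappa$, each search in Algorithm 2 finds a point of $\mathcal N(\alpha)$ in $O(n\log n\,\log(2+\kappa))$ operations, and*
$$\mu_{k+1}\le\Big(1-\frac{\rho_1\rho_2\beta^2(1-\gamma)^2}{5K\sqrt n}\Big)\mu_k .$$

*Proof.* Let $h=(1-\alpha)(1-\gamma)^2/K$. On $T(h)$,
$$KE\le\frac{\alpha\gamma\theta_2}4\big(2\alpha(1-\alpha)\gamma+\alpha(1-\gamma)^2\big)\le\frac{\alpha\gamma\theta_2}4\Big(\frac\gamma2+1-\gamma\Big)\le\frac{\alpha\gamma\theta_2}4 .$$
Every triangle contains $0$, so its minimizer has $\mu(\theta)\le\mu$. By Lemma 3.1(b), this minimizer is accepted if $\tau_2\le h$. The search therefore stops with $\tau_2>\rho_2h$, after $O(\log n\,\log(2+\kappa))$ trials.

Every rectangle tried has $\tau_1>\rho_1\omega\tau_2$. So the last polygon, of either kind, contains $\theta=\rho_1\rho_2h\,(\omega,1)$. At this point Lemma 3.1(a) gives
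$$1-\frac{\mu(\theta)}\mu\ge\frac{\alpha\gamma\theta_2}{\sqrt n}\Big(\sqrt2-1-\frac1{4\sqrt n}\Big)\ge\frac{\alpha\gamma\theta_2}{5\sqrt n}.\qquad∎$$

## 4. The first order corrector-predictor algorithm

**Algorithm 3.** Start from $z^0\in\mathcal N(\alpha)$ and repeat two steps.

*Corrector.* At $z=z^k$, minimize $\delta(x(\theta)s(\theta),\gamma\mu(\theta))$ subject to
$$0\le\theta_1\le\theta_2\le1,\qquad 0<\mu(\theta)\le(1-0.15\,\theta_1)\mu. \tag{4.1}$$
Call the resulting point $\bar z^k$.

*Predictor.* At $z=\bar z^k$, put $z(\xi)=z+\xi W(-xs)$. Let $z^{k+1}$ minimize $\mu$ among the points $z(\xi)$, $0\le\xi\le1$, that lie in $\mathcal N(\alpha)\cup\mathcal F^*$.

We include $\mathcal F^*$ only so that the last minimum is always attained. If $z^{k+1}\in\mathcal F^*$, the algorithm stops with an exact solution.

### 4.1. Polynomiality of the first order algorithm

Put
$$\lambda=(1-\alpha)\gamma,\qquad \sigma=\frac{1-\alpha}{5K},\qquad \zeta=\sigma\alpha\gamma=\frac{\beta^2}{5K}<\lambda .$$

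**Lemma 4.1.** *The corrector is well defined, $\bar z^k\in\mathcal N((1-\sigma)\alpha)$, and $\mu(\bar z^k)\le\mu_k$.*

*Proof.* Take $\theta_2=(1-\alpha)/(4K)$ and $\theta_1=4\alpha\gamma\theta_2/(\sqrt n+4\alpha\gamma)\le\theta_2$. Then
$$\frac{\alpha\gamma}{\sqrt n}(\theta_2-\theta_1)=\frac{\theta_1}4,\qquad KE\le\frac{16\beta^2+\alpha}{16}\,\alpha\gamma\theta_2\le\frac3{16}\,\alpha\gamma\theta_2\le\frac3{32}\,n\theta_1,$$
where the last step uses $\sqrt n+4\alpha\gamma\le2n$. Lemma 3.1(a) gives $\mu(\theta)\le(1-\frac5{32}\theta_1)\mu$. Since $\sigma\le\frac{13}{16}\theta_2$, Lemma 3.1(b) gives $z(\theta)\in\mathcal N((1-\sigma)\alpha)$. In particular $\theta$ satisfies (4.1).

Any competitor that is at least as good lies in the compact set $\mathcal A$. There $\mu(\theta)>0$ and the objective is continuous, so a minimizer exists and has the stated properties. ∎

The proof of [14, Lemma 4.1] checks (4.1) with $0.15(1-\gamma)$ in place of $0.15$. The argument above covers both versions.

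From now on $z$ denotes the corrected point $\bar z^k$, and $\mu=\mu(z)$. The next lemma serves both predictors.

**Lemma 4.2.** *Suppose the predictor searches along a continuous curve $z(\xi)\in z+\Phi$ with $z(0)=z$ and*
$$\|x(\xi)s(\xi)-(1-\xi)^mxs\|_1\le\varphi(\xi),\qquad0\le\xi\le1,$$
*where $m\in\{1,2\}$ and $\varphi$ is nondecreasing.*

(a) *If $0\le\xi<1$ and $\varphi(\xi)\le\zeta(1-\xi)^m\mu$, then $\mu_{k+1}\le(1-\xi)^m\mu+\varphi(\xi)/n$.*

(b) *In all cases $\mu_{k+1}\le(1+1/\zeta)\varphi(1)$.*

*Proof.* (a) It suffices to show that $z(\xi)\in\mathcal N(\alpha)$. On $[0,\xi]$ all the products along the curve are at least $(1-\xi)^m(\lambda-\zeta)\mu>0$. Hence $z(\xi)\in\mathcal F^0$ by continuity.

The function
$$f(y)=\Big\|\Big(\gamma\frac{e^Ty}n\,e-y\Big)^+\Big\|_2-\alpha\gamma\frac{e^Ty}n$$
is subadditive and positively homogeneous. At a coordinate vector $e_i$ we have $f(e_i)=\gamma(\sqrt{n-1}-\alpha)/n\le1$ and $f(-e_i)=1-\lambda/n\le1$. Thus $f(y)\le\|y\|_1$. Lemma 4.1 says that $f(xs)\le-\zeta\mu$, so
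$$f(x(\xi)s(\xi))\le-\zeta(1-\xi)^m\mu+\varphi(\xi)\le0,$$
as required.

(b) If $0<\varphi(1)\le\zeta\mu$, apply (a) with $(1-\xi)^m=\varphi(1)/(\zeta\mu)$. If $\varphi(1)=0$, let $\xi\uparrow1$ in (a). If $\varphi(1)>\zeta\mu$, use $\mu_{k+1}\le\mu$. ∎

**Theorem 4.3.** *For a sufficient HLCP with handicap $\kappa$, Algorithm 3 is well defined and*
$$\mu_{k+1}\le\Big(1-\frac{4\beta}{9K\sqrt n}\Big)\mu_k .$$

*Proof.* Let $[u;v]=W(-xs)$. Lemma 4.2 applies with $m=1$ and $\varphi(\xi)=\xi^2\|uv\|_1$, which is at most $\xi^2Kn\mu/2$ by Lemma 2.1. For $\xi=\beta/(2K\sqrt n)$ we have $\xi\le K\xi\le1/8$. Hence $\varphi(\xi)\le\frac58\zeta\mu\le\zeta(1-\xi)\mu$ and $\varphi(\xi)/n\le\xi\mu/16$. It follows that $\mu_{k+1}\le(1-\frac{15}{16}\xi)\mu_k$. ∎

Since $K\le4(1+\kappa)$, this improves on the relative decrease $(1-\gamma)\beta/(10(1+\kappa)\sqrt n)$ of [14, Theorem 4.2].

### 4.2. Quadratic convergence

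The HLCP is *nondegenerate* if some solution has $x+s>0$. We consider an infinite sequence of corrected points $z\in\mathcal N(\alpha)$ with $\mu\to0$, so that $xs=\Theta(\mu)$. Here and in section 5.2, implied constants may depend on the problem and the sequence, but not on $k$.

For $w=[u;v]\in\Phi$, write $\hat w=[\hat u;\hat v]=[u/x;v/s]$. With $a=su+xv$, (2.1) and Lemma 2.1 give
$$\|w\|_z^2:=\sum_ix_is_i(\hat u_i^2+\hat v_i^2)=\|\tilde a\|_2^2-2u^Tv\le K\|\tilde a\|_2^2. \tag{4.2}$$
Since $\tilde a=\sqrt{xs}\,(\hat u+\hat v)$, it follows that
$$\hat w=O(\|\hat u+\hat v\|_2)\qquad\text{for }w\in\Phi. \tag{4.3}$$

For a set $I$ of coordinates, the map $w\mapsto w_I$ on $\Phi$ has a linear right inverse on its range. So each $w\in\Phi$ has a *lift from $I$*: a vector $d\in\Phi$ with $d_I=w_I$ and $d=O(\|w_I\|_2)$. Treating variables layer by layer in this way is familiar from [19].

The orders of magnitude in the next lemma are known; see [8]. Its proof uses Hoffman's bound [7]: the distance from a point to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant times the violation of that system. We apply it to one polyhedral piece at a time, as in [16].

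**Lemma 4.4.** *Let $m=2$, or let $m=1$ and the HLCP be nondegenerate. Put $t=\mu^{1/m}$. The sequence has an accumulation point $z^*\in\mathcal F^*$, and there is a fixed $\ell=[\ell^x;\ell^s]\in\{0,\dots,m\}^{2n}$ such that*
$$\ell^x+\ell^s=me,\qquad z_j=\Theta(t^{\ell_j}),\quad j=1,\dots,2n .$$

*Proof.* For $z'\in\mathcal F$ we have $(x-x')(s-s')\le xs+x's'$. So (2.1), applied to $z-z'$, gives
$$x^Ts'+s^Tx'\le K(x^Ts+x'^Ts').$$
Taking $z'=z^0$ shows that the sequence is bounded. Its accumulation points are solutions because $\mu\to0$.

If some solution $z'$ has $x_i'>0$, the same inequality gives $s_i=O(\mu)$. Since $x_i=O(1)$ and $x_is_i=\Theta(\mu)$, we get $x_i=\Theta(1)$ and $s_i=\Theta(\mu)$. The case $s_i'>0$ is symmetric. For a nondegenerate problem this covers every $i$.

Now suppose that $x_i'=s_i'=0$ for all solutions. For each $k$, let $I$ select a smaller member of each of the $n$ complementary pairs, so that $z_I=O(\sqrt\mu)$. If a set $I$ occurs infinitely often, the polyhedron $\{z'\in\mathcal F:z'_I=0\}\subset\mathcal F^*$ contains an accumulation point and is thus nonempty. There are finitely many sets $I$, so Hoffman's bound gives $\operatorname{dist}(z,\mathcal F^*)=O(\sqrt\mu)$. Hence $x_i$ and $s_i$ are $O(\sqrt\mu)$. Their product is $\Theta(\mu)$, so both are $\Theta(\sqrt\mu)$. ∎

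**Lemma 4.5.** *In the setting of Lemma 4.4, fix $g:\{0,\dots,m\}\to\mathbb R$ with $g(0)=0$. If $w\in\Phi$ and $\hat u+\hat v=g(\ell^x)+g(\ell^s)+O(t)$, then $\hat w=g(\ell)+O(t)$.*

*Proof.* For $1\le h\le m$, let $d^h$ be the lift of $z-z^*$ from $I=\{j:\ell_j\ge h\}$. Since $z^*_I=0$, we have $d^h_I=z_I$ and $d^h=O(t^h)$. So $\hat d^h$ equals $1$ on $I$ and is $O(t)$ elsewhere. Consequently $d=\sum_h(g(h)-g(h-1))d^h$ satisfies $\hat d=g(\ell)+O(t)$. Apply (4.3) to $w-d$. ∎

The choice $g(h)=-h$ recovers the limiting behavior of the affine scaling direction (compare [13] for monotone problems):
$$\hat w=-\ell+O(t)\qquad\text{for }w=W(-m\,xs). \tag{4.4}$$

**Theorem 4.6** (cf. [14, Theorem 4.4]). *For a sufficient nondegenerate HLCP, Algorithm 3 stops at a solution or satisfies $\mu_{k+1}=O(\mu_k^2)$.*

*Proof.* Take $m=1$. Then $\ell^x\ell^s=0$, so (4.4) gives $uv=xs\,\hat u\hat v=O(\mu^2)$. Apply Lemma 4.2(b) and $\mu\le\mu_k$. ∎

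## 5. The second order corrector-predictor algorithm

Let $m=2$ in general. If the problem is known to be nondegenerate, $m=1$ may be used. In the notation of [14], $m=1+\nu$.

**Algorithm 4.** Proceed as in Algorithm 3, with the predictor curve
$$z(\xi)=z+\xi w^1+\xi^2w^2,\qquad w^1=W(-m\,xs),\qquad w^2=W\big((m-1)xs-u^1v^1\big),$$
where $w^j=[u^j;v^j]$ and the superscripts on directions are indices.

Multiplying out $x(\xi)s(\xi)$ shows that Lemma 4.2 applies with
$$\varphi(\xi)=\xi^3\|u^1v^2+u^2v^1\|_1+\xi^4\|u^2v^2\|_1 .$$

### 5.1. Polynomiality of the second order algorithm

**Theorem 5.1.** *For a sufficient HLCP with handicap $\kappa$, Algorithm 4 is well defined and*
$$\mu_{k+1}\le\Big(1-\frac{\alpha^{1/3}\sqrt{(1-\alpha)\gamma}}{4K\sqrt n}\Big)\mu_k .$$

*Proof.* Lemma 2.1 gives $\|(m-1)xs-u^1v^1\|_1\le m^2Kn\mu$. From (4.2) and $xs\ge\lambda\mu e$ we obtain
$$\|w^1\|_z\le m\sqrt{Kn\mu},\qquad\|w^2\|_z\le m^2K^{3/2}n\sqrt{\mu/\lambda}.$$
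Put $\eta=\alpha^{1/3}/3$ and define $\xi$ by $m\xi=\eta\sqrt\lambda/(K\sqrt n)\le1/6$. Then $\xi^j\|w^j\|_z\le\eta^j\sqrt{\lambda\mu/K}$ for $j=1,2$. By the Cauchy–Schwarz inequality,
$$\varphi(\xi)\le\xi^3\|w^1\|_z\|w^2\|_z+\xi^4\|w^2\|_z^2\le\frac{2\eta^3\lambda\mu}K=\frac{10}{27}\,\zeta\mu\le\zeta(1-\xi)^m\mu .$$
Moreover $\varphi(\xi)/(n\mu)\le2\eta^2\sqrt{\lambda/n}\;m\xi\le m\xi/9$ and $(1-\xi)^m\le1-\frac{23}{24}m\xi$. Lemma 4.2(a) yields $\mu_{k+1}\le(1-\frac34m\xi)\mu_k$. ∎

This improves on the relative decrease $\alpha^{1/3}(1-\gamma)^{2/3}\sqrt\lambda/(6(1+4\sqrt2\kappa)\sqrt n)$ of [14, Theorem 5.1].

**Corollary 5.2.** *For a sufficient HLCP with handicap $\kappa$, Algorithms 2, 3, and 4 have iteration complexity $O((1+\kappa)\sqrt n\,L)$.*

### 5.2. Superlinear convergence of the second order algorithm

**Theorem 5.3** (cf. [14, Theorem 5.3]). *Let the HLCP be sufficient, and also nondegenerate if $m=1$. Then Algorithm 4 stops at a solution or satisfies $\mu_{k+1}=O(\mu_k^{3/m})$.*

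*Proof.* By Lemma 4.2(b), it suffices to show that $\hat u^1\hat v^2$, $\hat u^2\hat v^1$, and $\hat u^2\hat v^2$ are $O(\mu^{3/m-1})$.

Let $m=2$, so that $t=\sqrt\mu$. Put $g(0)=g(1)=0$ and $g(2)=1$. By (4.4),
$$\hat u^2+\hat v^2=e-\hat u^1\hat v^1=e-\ell^x\ell^s+O(t)=g(\ell^x)+g(\ell^s)+O(t).$$
Lemma 4.5 gives $\hat w^2=g(\ell)+O(t)$. Thus $\hat w^1$ and $\hat w^2$ are bounded, and $\hat v^2_i=O(t)$ unless $\ell^s_i=2$. In that case $\ell^x_i=0$, so $\hat u^1_i$ and $\hat u^2_i$ are $O(t)$. Hence $\hat u^1\hat v^2$ and $\hat u^2\hat v^2$ are $O(t)$, and so is $\hat u^2\hat v^1$ by symmetry.

Let $m=1$. After exchanging the names of $x_i$ and $s_i$ where necessary, we have $x=\Theta(1)$, $s=\Theta(\mu)$, and $s^*=0$. Then $\hat u^1=O(\mu)$ by (4.4), and $\hat v^1=-e-\hat u^1$. The $s$-part of $z^*-z-w^1\in\Phi$ is $s\hat u^1=O(\mu^2)$. Its lift $d$ from the $s$-coordinates therefore satisfies $\hat d=[0;\hat u^1]+O(\mu^2)$. On the other hand,
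$$\hat u^2+\hat v^2=-\hat u^1\hat v^1=\hat u^1+O(\mu^2).$$
Applying (4.3) to $w^2-d$ gives $\hat u^2=O(\mu^2)$ and $\hat v^2=O(\mu)$. All three products are therefore $O(\mu^2)$. ∎

## 6. Conclusions

The Ai–Zhang proximity measure penalizes only products that lie below the target, so lowering the target cannot increase it. A step that does not increase the gap therefore stays in the neighborhood whenever $KE\le\alpha\gamma\theta_2$. One choice of steplengths then proves Potra's complexity theorem, and the factor $\alpha(1-\alpha)\gamma$ in the guaranteed decrease improves to its square root. Two other choices handle his simplified search and his corrector. For the predictors, both the complexity bounds and the local orders reduce to estimating one remainder in the $l_1$ norm.
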